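# Selective Strong Structural Fixed Modes: An Exact Criterion and a Polynomial-Time Test for Any Fixed Number of Actuators and Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when an information pattern leaves no fixed mode in any realization of a linear plant whose real, independent entries are specified only as zero, nonzero or arbitrary. The results cover state-space patterns and descriptor patterns all of whose realizations are regular. We give a necessary and sufficient condition in terms of subdivisions of graphs whose size depends only on the number of actuators and sensors. When that number is fixed, the condition can be tested in deterministic polynomial time, for real and non-real modes alike, although the exponent is very large. Consequently, the cheapest resilient actuation-sensing-communication design of any fixed size can be found in polynomial time. Bounding only the actuators is not enough: verification is coNP-hard with two actuators, and complete for the universal theory of the reals with three. The main tool is a structure theorem for acyclic networks with nonzero real weights. Every attainable transfer matrix is attained on a set of weights whose codimension is bounded in terms of the number of terminals.

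## I. Introduction

In a large-scale system, each actuator usually receives only some of the measurements. Controllability and observability then no longer guarantee that feedback can move every mode. The modes that cannot be moved are the *fixed modes*, and they decide whether decentralized time-invariant stabilization is possible [2], [3]. For generic parameter values they have a graph-theoretic characterization [4], on which the structural theory of actuator, sensor and link selection is built [5].

A generic guarantee does not cover every plant with a given structure. Popli, Pequito, Kar, Aguiar and Ilić [1] therefore introduced *selective strong structural fixed modes*. They asked for the cheapest resilient design that leaves no fixed mode in any realization of a zero/nonzero/arbitrary pattern. Their designs are certified by triangular submatrices and, as the revised version of their paper records, can be suboptimal without an additional assumption. Their necessary and sufficient condition [1, Proposition 1] is the rank test of [3] quantified over all realizations. It does not provide a structural test of whether a given design is feasible.

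For controllability, such tests are known. They go back to Mayeda and Yamada [6], can be phrased through zero forcing [7], and were extended to zero/nonzero/arbitrary patterns in [8] and to descriptor patterns in [9]. All of them decide whether a pattern always has *full* rank. A decentralized fixed mode is instead a drop of rank by two or more in a bordered matrix. It thus leads to a minimum rank problem, for which zero forcing gives only a bound [14]. To our knowledge, no exact structural criterion or polynomial-time test has been published, even for two scalar control stations.

The requirement that parameters be real and nonzero is the main difficulty. Over the complex numbers, a bounded number of equations defines a set of bounded codimension. Over the reals, three multi-affine equations can already define a finite set in arbitrarily many variables [10, Example 2.2]. We show that a fiber of the transfer matrix of an acyclic network cannot be so small. The same argument gives a sparsification result in the spirit of the bound on encoding nodes for multicast networks in [11]. The algorithm also uses the idea of Fortune, Hopcroft and Wyllie [12] for disjoint paths in acyclic graphs.

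For patterns whose realizations are all regular, the paper makes three contributions:

1. an exact criterion for selective strong structural fixed modes, with a polynomial-time test for any fixed number of actuators and sensors;
2. exact polynomial-time algorithms for resilient co-design of bounded size, and for the real minimum rank of square patterns that are triangular apart from a bounded number of rows and columns;
3. hardness results when the number of actuators is fixed and the number of sensors is not.

Section II states the problems and Section III presents the results. Section IV gives an example and Section V concludes. All proofs are in the Appendix.

## II. Problem Formulation

Consider the system

$$E\dot x=Ax+Bu,\qquad y=Cx,$$

with $x\in\mathbb R^n$, $u\in\mathbb R^p$ and $y\in\mathbb R^m$. A *pattern* is a matrix with entries in $\{0,\times,\otimes\}$. A *realization* replaces each $\times$ by a nonzero real number and each $\otimes$ by any real number, independently. The plant is given by patterns $(\bar E,\bar A,\bar B,\bar C)$. State-space systems correspond, after scaling the rows, to $\bar E=\operatorname{diag}(\times,\dots,\times)$.

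An information pattern $\bar K\in\{0,\times\}^{p\times m}$ defines the space $\mathcal K$ of real matrices that vanish wherever $\bar K$ does.

**Definition 1 (Selective Strong Structural Fixed Mode (SSSFM)).** A number $\lambda\in\mathbb C$ is an SSSFM if some realization $(E,A,B,C)$ satisfies

$$\det(A-\lambda E+BKC)=0\quad\text{for all }K\in\mathcal K.\qquad\diamond$$

**Assumption 1.** Every realization of $(\bar E,\bar A)$ is regular, that is, $\det(A-\lambda E)\not\equiv0$. $\circ$

This assumption holds for every state-space pattern. Under it, Definition 1 is the notion characterized in [1, Proposition 1], where only regular realizations are admitted. The proofs below do not otherwise use it.

**Remark 1.** Replacing $E$ by $-E$ shows that $-\lambda$ is an SSSFM whenever $\lambda$ is. Consider a state-space pattern with block-diagonal $\bar K$. By [2], it has no SSSFM exactly when each realization admits a stabilizing decentralized linear time-invariant controller. $\diamond$

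▷ *Verification Problem*

$\mathcal P_1$: Given $(\bar E,\bar A,\bar B,\bar C;\bar K)$, decide whether it has no SSSFM. $\diamond$

▷ *Minimum Cost Resilient Co-Design Problem* [1]

$\mathcal P_2$: Given $\bar E$, $\bar A$, an integer $k$, and nonnegative rational costs for the entries of $\bar B,\bar C,\bar K$, choose these three $\{0,\times\}$-patterns, with $p=m=(k+1)n$, at minimum total cost. There must be no SSSFM after any set of at most $k$ actuators, sensors and links is removed. $\diamond$

The *size* of a design is the total number of $\times$ entries in $\bar B$, $\bar C$ and $\bar K$.

## III. Exact Verification and Co-Design Framework

We first describe the matrices that an acyclic network can produce with nonzero real weights. We then apply this description to $\mathcal P_1$ and $\mathcal P_2$.

**Definition 2 (Network).** A *network of order $\nu$* over $\mathbb F\in\{\mathbb R,\mathbb C\}$ is a finite acyclic directed multigraph $\mathcal G$ with a fixed nonzero *gain* $g_e\in\mathbb F$ on each edge $e\in\mathcal E$. Its *terminals* are disjoint sets of *sources*, which have no entering edges, and *sinks*, which have no leaving edges. Each terminal has a label in $\mathbb F^\nu$. For real *weights* $\theta\in\mathbb R^{\mathcal E}$, the transfer matrix is

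$$T(\theta)=\sum_{Q}\Big(\prod_{e\in Q}g_e\theta_e\Big)\beta_Q\alpha_Q^{\intercal}.$$

Here $Q$ runs over the source-to-sink paths, and $\alpha_Q,\beta_Q$ are the labels of the source and sink of $Q$. The network is *standard* if its sources are labeled by distinct unit vectors, and likewise its sinks. Its *value set* and *relaxed value set* are

$$\mathcal S(\mathcal G)=T\big((\mathbb R\setminus\{0\})^{\mathcal E}\big),\qquad \mathcal R(\mathcal G)=T(\mathbb R^{\mathcal E}).\qquad\diamond$$

**Definition 3 (Skeleton).** A *skeleton* of $\mathcal G$ is a network with the same terminals, a subdivision of which is a subgraph of $\mathcal G$. The gain of a skeleton edge is the product of the gains along the corresponding path. We write $\mathcal R_j(\mathcal G)$ for the union of the relaxed value sets of the skeletons with at most $j$ edges. $\diamond$

The next result is the core of the paper.

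**Theorem 1.** *There is a computable function $c(\nu)$ such that the following hold for every network $\mathcal G$ of order $\nu$.*

*(i) For every $T_0\in\mathcal S(\mathcal G)$, the set of nowhere-zero real weights $\theta$ with $T(\theta)=T_0$ has dimension at least $|\mathcal E|-c(\nu)$.*

*(ii) $\mathcal R(\mathcal G)=\mathcal R_{c(\nu)}(\mathcal G)$.* $\diamond$

Part (ii) concerns weights that may vanish. Part (i) will restore the requirement that they do not.

Let $\mathcal G$ be standard and let $F\subseteq\mathcal E$. Form a standard network $\mathcal G_F$ by replacing each $e\in F$ with two edges. One has gain $g_e$ and runs from the tail of $e$ to a new sink. The other has gain $1$ and runs from a new source to the head of $e$. Partition a transfer matrix $M$ of $\mathcal G_F$ into blocks, using index $0$ for old terminals and $1$ for new ones. For $t\in\mathbb R^F$ and $D=\operatorname{diag}(t)$, put

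$$\Psi_F(M,t)=M_{00}+\sum_{j=0}^{|F|-1}M_{01}D(M_{11}D)^jM_{10}.$$

This is the transfer matrix of $\mathcal G$ in which each $e\in F$ has weight $t_e$ times the weights of its two halves.

**Theorem 2.** *Let $\mathcal G$ be a standard network of order $\nu$, and put $c=c(\nu)$ and $c'=c(\nu+c)$. A set $\Phi$ of matrices meets $\mathcal S(\mathcal G)$ if and only if, for some $F\subseteq\mathcal E$ with $|F|\le c$, the set*

$$\{M\in\mathcal R_{c'}(\mathcal G_F):\ \Psi_F(M,t)\in\Phi\text{ for some }t\in(\mathbb R\setminus\{0\})^F\}\tag{1}$$

*has nonempty interior relative to $\mathcal R_{c'}(\mathcal G_F)$.* $\diamond$

We call such an $F$ a *witness* for $\Phi$. Whether $F$ is a witness depends on the graph only through the skeletons of $\mathcal G_F$ with at most $c'$ edges.

We now attach networks to a plant. An entry of the pattern $\bar A+\bar E$ is $0$ if both summands are $0$, is $\times$ if one is $\times$ and the other is $0$, and is $\otimes$ otherwise. A *triangle of order $j$* in a pattern is a $j\times j$ submatrix that can be permuted to triangular form with $\times$ on the diagonal. Its diagonal entries are its *pivots*.

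Suppose that $[\bar A+\bar E\ \ \bar B]$ has a triangle of order $n$. For $\lambda\ne0$, define a standard network $\mathcal G(\lambda)$ of order $p+m$ as follows.

- There is a vertex for each coordinate of $(x,u)$. The $p$ coordinates without a pivot are the sources.
- In each row, every non-pivot $\times$ of $\bar A$, $\bar E$ or $\bar B$ gives an edge from the coordinate of its column to the pivot coordinate of that row. Every $\otimes$ gives two parallel edges.
- Such an edge has gain $\lambda^{\epsilon-\epsilon'}$. Here $\epsilon=1$ if the entry belongs to $\bar E$ and $\epsilon=0$ otherwise, and $\epsilon'$ is defined in the same way for the pivot.
- Each input has a sink, joined to its coordinate by one edge. Each output has a sink, with one entering edge for each $\times$ and two for each $\otimes$ in its row of $\bar C$. These edges have gain $1$.

The network $\mathcal G^0$ is built in the same way from a triangle of order $n$ in $[\bar A\ \bar B]$, ignoring $\bar E$. A transfer matrix of either network consists of a $p\times p$ input block $T_u$ and an $m\times p$ output block $T_y$. Let

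$$\Phi_{\bar K}=\{T:\ \det(T_u-KT_y)=0\text{ for all }K\in\mathcal K\}.$$

**Theorem 3 (Exact Criterion).** *Under Assumption 1, $(\bar E,\bar A,\bar B,\bar C;\bar K)$ has no SSSFM if and only if*

*(i) both $[\bar A\ \bar B]$ and $[\bar A+\bar E\ \ \bar B]$ have a triangle of order $n$; and*

*(ii) there is no witness for $\Phi_{\bar K}$ in $\mathcal G^0$, nor in $\mathcal G(\lambda)$ for any $\lambda\in\mathbb C\setminus\{0\}$.* $\diamond$

**Theorem 4 (Polynomial-Time Verification).** *Under Assumption 1, for every fixed $p$ and $m$, problem $\mathcal P_1$ can be solved in deterministic polynomial time.* $\diamond$

Some restriction on $\mathcal P_2$ is to be expected, since choosing the fewest dedicated actuators is already NP-hard [7]. The next result does not need the assumption on step differences made in [1].

**Corollary 1.** *Suppose that Assumption 1 holds.*

*(i) For fixed $\ell$, one can find in polynomial time a cheapest feasible design for $\mathcal P_2$ among those of size at most $\ell$, or report that none exists.*

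*(ii) Fix $k$ and $s$. If all costs are one, and both $\bar A$ and $\bar A+\bar E$ have a triangle of order $n-s$, then $\mathcal P_2$ can be solved exactly in polynomial time.* $\diamond$

Theorem 2 also applies to the minimum rank problem.

**Corollary 2.** *For fixed $s$, the minimum rank of the real realizations of an $n\times n$ pattern with a triangle of order $n-s$ can be computed in polynomial time. In particular, so can the maximum nullity, over real and not necessarily symmetric matrices, of a digraph with zero forcing number at most $s$.* $\diamond$

Finally, fixing $p$ alone does not suffice in Theorem 4, unless P = NP. We write $\forall\mathbb R$ for the class of problems that reduce in polynomial time to the universal theory of the reals.

**Theorem 5.** *For state-space patterns with $m$ part of the input, $\mathcal P_1$ is coNP-hard when $p=2$ and $\forall\mathbb R$-complete when $p=3$.* $\diamond$

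**Remark 2.** Applied to the Fano matroid, the proof of Theorem 5 gives a system with no SSSFM that does have a fixed mode over fields of characteristic two. Hence certificates that are valid over every field, such as triangles, cannot recognize all feasible designs. $\diamond$

## IV. Illustrative Example

Consider two scalar stations, with $\bar K$ diagonal and all displayed coefficients nonzero:

$$\dot x_1=b_2u_2,\qquad \dot x_2=a_1x_1+b_1u_1,\qquad \dot x_3=a_2x_2+b_3u_1,$$

$$y_1=c_3x_3,\qquad y_2=c_1x_1+c_2x_2 .$$

Every realization is controllable from $u_2$ and observable from $y_1$. Since $A$ is nilpotent, only $\lambda=0$ can be fixed.

Take $a_1,a_2,b_2$ as pivots, so that the sources of $\mathcal G^0$ are $u_1$ and $x_3$. Up to a nonzero factor, $\det(T_u-KT_y)$ equals $K_{11}K_{22}$ times the transfer from $u_1$ to $y_2$. This transfer is a sum over two paths, one through $x_1$ and one through $x_2$.

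The empty set is not a witness, because the vanishing of the determinant is not an open condition. The single edge $x_1\to y_2$ is a witness. After it is cut, the transfer is $M_{00}+M_{01}tM_{10}$, with three independent scalars, and it vanishes for some $t\neq0$ whenever all three are nonzero. Thus $0$ is an SSSFM, although a generic realization has no fixed mode.

If $b_3$ is a fixed zero, only one path remains and there is no SSSFM. The relaxed value set still meets $\Phi_{\bar K}$, so it cannot replace the test (1).

## V. Conclusions and Further Research

For patterns whose realizations are all regular, the absence of selective strong structural fixed modes is determined by skeletons whose size depends only on the number of actuators and sensors. This gives polynomial-time verification when that number is fixed, and exact resilient co-design when the size of the design is fixed.

The function $c(\nu)$ comes from repeated pigeonhole arguments and is far too large for practical use. It would be useful to know its true growth, and whether the exponent in Theorem 4 can be made independent of $p+m$. We have not treated dependent or symmetric parameters, or patterns that have singular realizations which are excluded from consideration.

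## Appendix

We use the following standard facts.

**(F1)** A semialgebraic set of dimension $D$ has a coordinate projection to $\mathbb R^D$ with nonempty interior. Under any coordinate projection, the points whose fiber has dimension $j$ form a semialgebraic set of dimension at most $D-j$. For a nonempty semialgebraic set $Z$, $\dim(\overline Z\setminus Z)<\dim Z$ [15, Ch. 4].

**(F2)** A minor of the source-to-sink path matrix of an acyclic graph is the signed sum of the weights of the families of vertex-disjoint paths joining the corresponding terminals [16]. Distinct families give distinct monomials.

**(F3)** First-order sentences over the reals with a fixed number of variables can be decided in time polynomial in their length, degrees and coefficient bit sizes [17].

Both parts of Theorem 1 follow from one lemma. Put $d=4\nu^2$.

**Lemma 1 (Exchange).** *There is a computable $N=N(\nu)$ with the following property. Let $\theta$ be nowhere-zero weights on a network of order $\nu$. Let $z_0,\dots,z_N$ be distinct nonterminal vertices lying in this order on a directed path. Then there is an edge set $\mathcal L$, containing all edges at more than $d$ of the $z_i$, for which the slice*

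$$\{\varphi:\ \varphi=\theta\text{ off }\mathcal L,\ \ T(\varphi)=T(\theta)\}$$

*has these properties:*

*(a) its nowhere-zero points form a set of dimension at least $|\mathcal L|-d$;*

*(b) if every $z_i$ has in-degree or out-degree at least two, it contains a point with a zero coordinate.*

**Proof of Lemma 1:** Each step below starts with sufficiently many $z_i$, or cells, and leaves as many as the later steps require. All thresholds depend only on $\nu$, and reading the steps backward computes $N$.

*Step 0: Tools.* Write $z\le z'$ if there is a directed path, possibly trivial, from $z$ to $z'$. Denote the tail and head of an edge $e$ by $e^-$ and $e^+$. Let $v(z)$ be the sum, over paths from a source to $z$, of $\prod g_e\theta_e$ times the source label. Define $w(z)$ dually, using paths to sinks. Then

$$\partial_eT=g_e\,w(e^+)\,v(e^-)^{\intercal}.$$

*Windows.* Let $\Omega$ be a convex set of nonterminal vertices, meaning that every path with both ends in $\Omega$ stays in $\Omega$. The *window* on $\Omega$ consists of the edges with an end in $\Omega$. Each entering edge $e$ receives a private source labeled $v(e^-)$, and each leaving edge receives a private sink labeled $w(e^+)$, both evaluated at $\theta$.

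By convexity, when only these edges vary, $T$ differs from the transfer matrix of the window by a constant. The vectors $v,w$ on $\Omega$ are unchanged. We may therefore replace the network by a window, and $\mathcal L$ will be the edge set of the last window used. The sets $\Omega[i,j]=\{z:z_i\le z\le z_j\}$ are convex. We call $\Omega[i-1,i]$ a *block*.

*Rescaling.* Given nonzero scalars $\gamma_z$, multiply each $g_e$ by $\gamma_{e^-}/\gamma_{e^+}$, divide each source label by its $\gamma$, and multiply each sink label by its $\gamma$. This does not change $T$.

*Stabilization.* Suppose that $f$ assigns an integer in $[0,j]$ to each interval in a sequence of $L^{j+1}$ units, monotonically under inclusion. Split the sequence into $L$ equal parts. If some part has a smaller value than the whole, repeat inside that part. After at most $j$ repetitions, an interval and its $L$ parts all have the same value. We keep this interval and treat its parts as the new units.

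*Regular points.* Call $\theta'$ *regular* if:

- $T(\theta')=T(\theta)$;
- near $\theta'$, the map $T$ takes values in a smooth manifold $\mathcal M$ of dimension at most $d$;
- there are two disjoint edge sets, each of whose partial derivatives at $\theta'$ span the tangent space of $\mathcal M$.

Near a regular point, the fiber is a manifold of codimension at most $d$. Every edge is avoided by one of the two sets, so every coordinate has nonzero differential on this manifold. Its nowhere-zero points are therefore dense near $\theta'$. Thus a regular point proves (a).

*Step 1: Phases.* Call $\Omega[i,j]$ *unbalanced* if two paths from $z_i$ to $z_j$ have gains with non-real ratio. Stabilize the indicator of this property and pass to the resulting window.

If every block is unbalanced, put $\mathbb F=\mathbb C$ and $h=\nu$.

Otherwise the whole window is balanced. For each nonterminal $z$, let $\gamma_z$ be the gain of a path from the first $z_i$ to $z$. With suitable $\gamma$ at the private terminals, rescaling makes all gains real. Replace each label by the vector of its real and imaginary parts. The old transfer matrix is a fixed linear function of the new one, so it suffices to treat the new network. Put $\mathbb F=\mathbb R$ and $h=2\nu$.

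*Step 2: Label spaces.* Let $U[i,j]$ and $W[i,j]$ be the $\mathbb F$-spans of the source and sink labels of the window on $\Omega[i,j]$. They are monotone under inclusion of intervals. Stabilize the sum of their dimensions and pass to the resulting window $\Omega$. Every block now has the same spaces $U,W$ as $\Omega$.

The map $T$ takes values in $\mathcal T=W\otimes U$, the $\mathbb F$-span of the matrices $\beta\alpha^\intercal$ with $\beta\in W$ and $\alpha\in U$. Its real dimension is $\delta\le d$. If $\delta=0$, the lemma is immediate, so assume $\delta>0$.

*Step 3: Long edges.* For $z\in\Omega$ put

$$\sigma(z)=\max\{i:z_i\le z\},\qquad \tau(z)=\min\{j:z\le z_j\}.$$

Both are nondecreasing along edges. For an *inner* edge $e$, with both ends in $\Omega$, put $\sigma_e=\sigma(e^-)$ and $\tau_e=\tau(e^+)$.

Suppose first that there are inner edges $e_1,\dots,e_{2\delta}$ whose intervals $[\sigma_{e_s},\tau_{e_s}]$ are nested as follows. Each lies inside the preceding one with a margin of at least three at both ends, and the first lies inside the whole index range with the same margin. By monotonicity of $\sigma$ and $\tau$, no path contains two of these edges.

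Fix $e=e_s$, with interval $[\sigma,\tau]$. Consider the paths $Q$ that start with an edge $f$ entering $\Omega[\sigma-2,\sigma-1]$, pass through $z_{\sigma-1}$, $z_\sigma$, $e$ and $z_\tau$, and end with an edge $f'$ leaving $\Omega[\tau,\tau+1]$. Regard $\partial_eT$ as a polynomial in the weights of $Q\setminus\{e\}$. The coefficient of their product is

$$\Big(\prod_{e'\in Q}g_{e'}\Big)\,w(f'^{+})\,v(f^-)^{\intercal}.$$

At $\theta$, these coefficients span $\mathcal T$ over $\mathbb R$. This follows from Step 2 and, when $\mathbb F=\mathbb C$, from the two paths through the unbalanced block $\Omega[\sigma-1,\sigma]$. They still span $\mathcal T$ near $\theta$.

Consequently, an arbitrarily small change of weights on one such $Q$ puts $\partial_eT$ outside any given proper real subspace of $\mathcal T$. This change does not affect $\partial_{e_1}T,\dots,\partial_{e_{s-1}}T$. Indeed, all heads on $Q$ are at least $z_{\sigma-2}$ and all tails are at most $z_{\tau+1}$, so no path contains both an edge of $Q$ and an earlier $e_i$.

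By induction, there are weights at which the derivatives for $e_1,\dots,e_\delta$ and for $e_{\delta+1},\dots,e_{2\delta}$ form two bases of $\mathcal T$. The map $T$ is jointly affine in these $2\delta$ weights. Set the last $\delta$ to zero and solve for the first $\delta$ to obtain $T(\theta)$. This is a regular point with a zero coordinate, and the lemma follows.

Suppose now that no such nested edges exist. Choose lengths satisfying $L_s=L\,L_{s+1}+6$, where $L$ is the number of blocks needed below. Given an interval of length at least $L_s$, remove three blocks at each end. Look in what remains for an inner edge with $\tau_e-\sigma_e\ge L_{s+1}$, and continue with its interval. The search fails within $2\delta$ rounds. In the interval where it fails, keep every $L_{s+1}$-th $z_i$ and pass to their window. Then

$$\tau_e\le\sigma_e+2\quad\text{for every inner edge }e.\tag{2}$$

*Step 4: Cells and wires.* By (2), $\tau(z)\le\sigma(z)+2$ for all $z\in\Omega$, and $\sigma$ increases by at most two along an edge. Define the *cells* $\mathcal C_l=\{z:6l\le\sigma(z)\le6l+5\}$. Let $\mathcal E_l$ be the set of edges from $\mathcal C_l$ to $\mathcal C_{l+1}$. Away from the two ends, the following properties hold, and they persist when consecutive cells are merged.

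- **(P1)** Every inner edge lies in a cell or in some $\mathcal E_l$.
- **(P2)** Each $\mathcal C_l$ contains a block whose first vertex is reached from every head of $\mathcal E_{l-1}$, and whose last vertex reaches every tail of $\mathcal E_l$. Take $\Omega[6l+3,6l+4]$.
- **(P3)** Every vertex of $\mathcal C_l$ reaches every tail of $\mathcal E_{l+1}$ and is reached from every head of $\mathcal E_{l-2}$.

After stabilization, we may assume that the labels of the sources attached to each cell span the same space $U'\subseteq U$. Likewise, the labels of the sinks attached to each cell span the same $W'\subseteq W$. Put $a=\dim U/U'$ and $b=\dim W/W'$, and fix bases of these quotients.

The vectors $v(e^-)$, $e\in\mathcal E_l$, span $U$ modulo $U'$. Indeed, together with $U'$ they span the source labels of the block in $\mathcal C_{l+1}$, and these labels span $U$. Dually, the vectors $w(e^+)$, $e\in\mathcal E_l$, span $W$ modulo $W'$.

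A *stretch* $J$ is a union of consecutive cells $\mathcal C_{i+1},\dots,\mathcal C_j$ in the interior of the stabilized range. Let $P_J(\varphi)$ be the path matrix of its window, for paths beginning with an edge of $\mathcal E_i$ and ending with an edge of $\mathcal E_j$. Put

$$\mathcal T_0=W'\otimes U+W\otimes U'.$$

Modulo $\mathcal T_0$, the transfer matrix $T_J$ of this window is the $b\times a$ matrix

$$\widehat T_J(\varphi)=Y_JP_J(\varphi)X_J.$$

The rows of $X_J$ are the classes of $v(e^-)$, $e\in\mathcal E_i$, and the columns of $Y_J$ are the classes of $w(e^+)$, $e\in\mathcal E_j$. Since $\theta$ is nowhere zero, the spanning properties at $\mathcal E_j$ and $\mathcal E_i$ give

$$\operatorname{rank}P_J(\theta)X_J=a,\qquad \operatorname{rank}Y_JP_J(\theta)=b.\tag{3}$$

A *linkage* of $J$ is a family of vertex-disjoint paths in its window from $\mathcal E_i$ to $\mathcal E_j$. By (F2), the largest size $\mu(J)\ge1$ of a linkage is the generic rank of $P_J$.

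By (3) and the Cauchy–Binet formula, some $a$ edges of $\mathcal E_i$ index both independent rows of $X_J$ and independent columns of $P_J$. Dually, some $b$ edges of $\mathcal E_j$ index both independent columns of $Y_J$ and independent rows of $P_J$. Extend these to a column basis and a row basis of the generic $P_J$. The corresponding minor is nonzero, so some maximum linkage uses all these edges.

Keep $r=\min\{\mu(J),2h+1\}$ of its paths, including those that use the chosen edges, and call them *wires*. Rescale so that every wire edge has gain $1$. The resulting restrictions $X$ and $Y$ of $X_J$ and $Y_J$ to the wires have ranks $a$ and $b$.

If $r=\mu(J)$, the Frobenius rank inequality and (3) give $\operatorname{rank}\widehat T_J(\theta)\ge a+b-r$. If $r=2h+1$, this inequality is trivial. A $b\times a$ matrix of such rank is a corner of an invertible $r\times r$ matrix, as its rank normal form shows. Hence

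$$\widehat T_J(\theta)=YGX\quad\text{for some }G\in GL_r(\mathbb F).\tag{4}$$

*Step 5: Operations on the wires.* Start from the *idle* weights, which are $1$ on the wires and $0$ elsewhere. The vectors $v$ carried by the wires form the rows of an $r\times h$ matrix $\Xi$. Call an operation *available* if every run of cells of some length bounded in terms of $\nu$ can perform it. Bounded products of available operations are available.

Changing weights on the wires multiplies $\Xi$ by a real diagonal matrix. A *rung* is a path from a wire to a wire that has no wire edges and no interior wire vertices. Give one edge of a rung weight $t$, and its other edges weight $1$. If the rung has gain $g$ and runs from wire $i$ to wire $j\ne i$, it performs $\Theta_{ij}(tg)$, where $\Theta_{ij}(\zeta)$ adds $\zeta$ times row $i$ to row $j$. If $i=j$, also give a bypassed wire edge weight $s$. Row $i$ is then multiplied by $s+tg$.

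Stabilize once more inside $J$, leaving discarded cells idle. We may then assume that the real span of the gains of the rungs from $i$ to $j$ is the same in every cell. For $i\neq j$ and $\zeta$ in this span, two cells perform $\Theta_{ij}(\zeta)$.

By (P2), the rungs of any cell connect the wires strongly. For distinct $i,j,l$, the commutator of $\Theta_{ij}(\zeta)$ and $\Theta_{jl}(\zeta')$ is $\Theta_{il}(\pm\zeta\zeta')$. Thus $\Theta_{ij}(tg)$, $t\in\mathbb R$, is available whenever $g$ is the product of the gains along a simple sequence of rungs from $i$ to $j$. When $\mathbb F=\mathbb R$, this gives every $\Theta_{ij}(\zeta)$.

When $\mathbb F=\mathbb C$, the unbalanced block in (P2) gives a simple cycle of rungs with non-real gain. If this cycle is a loop, multiplication of one row by any complex number is available. If also $r\ge2$, conjugation gives all complex additions to and from that row.

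Otherwise the cycle gives two wires on which, up to a fixed diagonal conjugation, the matrices

$$R(t)=\begin{bmatrix}1&t\\0&1\end{bmatrix},\qquad R'(t)=\begin{bmatrix}1&0\\t\omega&1\end{bmatrix}\qquad(t\in\mathbb R)$$

are available for some $\omega\notin\mathbb R$. Put $\eta=2+\varepsilon\omega$, and write $(1+\varepsilon\omega)/\eta=\rho-t\omega$ with $\rho,t$ real. For small real $\varepsilon\ne0$, we have $\rho\ne0$ and $\eta^2\notin\mathbb R$. The product

$$S=R'(-1/\rho)\,R(t)\,R'(1)\,R(\varepsilon)\,R'(1)$$

has determinant one and maps $(1,0)^\intercal$ to $(\rho\eta,0)^\intercal$. Therefore $SR(s)S^{-1}=R(s\rho^2\eta^2)$, and $R(\zeta)$ is available for every complex $\zeta$. By symmetry, so are all additions in the opposite direction.

In either case, commutators now give every $\Theta_{ij}(\zeta)$, $\zeta\in\mathbb F$, with weights depending smoothly on $\zeta$. By Gaussian elimination, every element of

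$$\Gamma=\{G\in GL_r(\mathbb F):\det G\in\mathbb R\}$$

is available. If $r=1$, every nonzero scalar in $\mathbb F$ is available, since any cycle of rungs is a loop. So the available matrices act transitively on nonzero vectors and on nonzero covectors.

Next, take a source with label $\alpha$ attached to a cell. By (P3), it has a path to a wire within two cells. Stop this path at its first wire vertex. Using it, and conjugating by an available matrix, adds $t\xi\alpha^\intercal$ to $\Xi$ for any chosen $\xi\in\mathbb F^r$ and all real $t$.

The source labels of every cell span $U'$. We can therefore choose a real basis of $\mathbb F^r\otimes U'$, of the form $\xi\alpha^\intercal$, one element at a time from successive runs of cells. Thus adding any $Z\in\mathbb F^r\otimes U'$ to $\Xi$ is available, smoothly in $Z$. Dually, for any $Z'\in W'\otimes\mathbb F^r$, we can *emit* $Z'\Xi$, that is, add it to $T_J$ without changing $\Xi$.

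These operations can add any element of $\mathcal T_0$ to $T_J$. Adding $Z$, emitting with $Z'$, subtracting $Z$ and emitting with $-Z'$ contributes $Z'Z$. Such products span $W'\otimes U'$. Modulo this space, emissions give $W'\otimes U$, because the rows of $\Xi$ span $U/U'$. Additions to $\Xi$ give $W\otimes U'$, because $Y$ has rank $b$.

If $G\in\Gamma$ in (4), define $\theta'$ by performing the following in order:

1. Multiply by $G$.
2. Add the element of $\mathcal T_0$ that makes $T_J(\theta')=T_J(\theta)$.
3. Append two *test runs* on disjoint edge sets. Each contains, at the parameter value where it acts trivially, every one-parameter family of row additions, real row scalings and $\mathcal T_0$-corrections in a spanning collection.
4. Leave three consecutive cells idle.

The partial derivatives of either test run span a space containing the preimage in $\mathcal T$ of

$$\{YHGX:\ H\in\mathbb F^{r\times r},\ \operatorname{tr}H\in\mathbb R\}.\tag{5}$$

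The middle idle cell contains some $z_i$, at which at most one entering and one leaving edge have nonzero weight. This gives (b). Let $L_*>d$ be a number of cells sufficient for the whole of this step.

*Step 6: The determinant.* Suppose first that $\mathbb F=\mathbb R$, or that some stretch of at least $L_*$ cells has $r>a$ or $r>b$. If $r>a$, choose a nonzero row vector $\eta$ with $\eta X=0$. Replacing $G$ by $G(I+\xi\eta)$ preserves (4) and can give any nonzero determinant. Adding $\xi\eta G^{-1}$ to $H$ preserves $YHGX$ and can give any trace. The case $r>b$ is dual, and no adjustment is needed when $\mathbb F=\mathbb R$. So we may take $G\in\Gamma$, and (5) is the whole quotient. The point $\theta'$ is regular, with $\mathcal M=\mathcal T$.

It remains to treat $\mathbb F=\mathbb C$ when $\mu(J)=r=a=b$ for every stretch of at least $L_*$ cells. Choose wires in a longer stretch. Let it contain two substretches $J_1,J_2$ of $3L_*$ cells each, followed by $L_*$ further cells, with idle cells between these parts. Let $\Delta_s$ be the minor of $P_{J_s}$ on the wire edges. By (F2) it is affine in each weight, and it equals $1$ at the idle weights.

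*Case A: Both $\Delta_1$ and $\Delta_2$ take non-real values.* For each $s$, there are a point and an edge $e$ with $\partial_e\Delta_s/\Delta_s\notin\mathbb R$. Otherwise $\Delta_s$ would be real near the idle weights, and hence everywhere. As this one weight varies, $\Delta_s$ traces a line in $\mathbb C$ that misses $0$. Its argument has nonzero derivative and takes all but one value modulo $\pi$.

We can therefore make $J_1,J_2$ act on the wires as invertible matrices $G_1,G_2$ with $G(G_2G_1)^{-1}\in\Gamma$. Here all non-wire edges entering or leaving $J_1$ and $J_2$ have weight zero. Apply Step 5, with $G(G_2G_1)^{-1}$, in the remaining cells. Add one of the two varying edges to each test run. It supplies the direction missing from (5), so we obtain a regular point with $\mathcal M=\mathcal T$.

*Case B: Some $\Delta_s$ is always real.* By (F2), every linkage of $J_s$ between its wire ends then has real gain. Divide $J_s$ into consecutive stretches $J_-,J,J_+$ of $L_*$ cells each. By Menger's theorem, each of $J_\pm$ contains a set $Z_\pm$ of $r$ vertices meeting every path across it.

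Each path of an $r$-path linkage of $J_s$ meets each of $Z_\pm$ exactly once. The linkage is thereby cut into initial, middle and final parts. Parts from different linkages can be combined freely, since an additional intersection would give a path across $J_-$ or $J_+$ that avoids its separator. The Cauchy–Binet formula and (F2) therefore give

$$\det\widehat T_{J_s}=D_-D_0D_+,$$

with one factor for each part. The polynomial $D_0$ has real coefficients, because every middle part extends along the wires. The factors $D_\pm$ involve no edge of the window on $J$.

Fix the weights outside that window at $\theta$. Then $\widehat T_{J_s}=\widehat T_J$, and $\det\widehat T_J(\theta)\neq0$ by (4). Hence

$$\det\widehat T_J(\varphi)\in\mathbb R\cdot\det\widehat T_J(\theta)\quad\text{for all }\varphi.\tag{6}$$

Near $T_J(\theta)$, condition (6) defines a smooth real hypersurface $\mathcal M$ in $\mathcal T$. Apply Steps 4 and 5 to $J$. The idle weights give $\widehat T_J=YX$, so (4) and (6) imply $G\in\Gamma$. The preimage of (5) is the tangent space of $\mathcal M$. Thus $\theta'$ is regular in this case too. ∎

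**Proof of Theorem 1:** Put $c(\nu)=d(N+1)$. Order the edges by precedence along directed paths. The map $T$ is jointly affine in the weights of any antichain. An edge set whose antichains have size at most $d$, and whose chains have size at most $j$, has at most $dj$ elements.

(i) Let $\mathcal X$ be the set of nowhere-zero weights with $T=T_0$. By (F1), there is an edge set $F$ with $\dim\mathcal X=|\mathcal E\setminus F|$ such that the projection of $\mathcal X$ to $\mathbb R^{\mathcal E\setminus F}$ has nonempty interior.

For $\mathcal L\subseteq\mathcal E$, consider the points of $\mathbb R^{\mathcal E\setminus\mathcal L}$ over which $\mathcal X$ has dimension greater than $|\mathcal L\setminus F|$. By (F1), they form a set of dimension less than $|\mathcal E\setminus(F\cup\mathcal L)|$. Its projection to $\mathbb R^{\mathcal E\setminus(F\cup\mathcal L)}$ is therefore nowhere dense. Avoiding these finitely many sets, we find $\theta\in\mathcal X$ with

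$$\dim\{\varphi\in\mathcal X:\varphi=\theta\text{ off }\mathcal L\}\le|\mathcal L|-|\mathcal L\cap F|\quad\text{for every }\mathcal L.\tag{7}$$

An antichain $\mathcal L\subseteq F$ with more than $d$ edges would give a slice of positive dimension, contrary to (7). If $F$ contained a chain of $N+2$ edges, we could apply Lemma 1 to the heads of the first $N+1$. This would give $|\mathcal L\cap F|>d$ and a slice of dimension at least $|\mathcal L|-d$, again contrary to (7). Hence $|F|\le c(\nu)$.

(ii) Clearly $\mathcal R_{c(\nu)}(\mathcal G)\subseteq\mathcal R(\mathcal G)$. Given $T_0\in\mathcal R(\mathcal G)$, choose weights of minimum support that attain it, and delete the edges of weight zero. Every remaining edge lies on a source-to-sink path.

No antichain has more than $d$ edges. Otherwise we could move along a line in the fiber until a weight vanishes. In particular, at most $d$ edges enter sinks.

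Consider the edges whose head is a nonterminal vertex of in-degree or out-degree at least two. By Lemma 1(b) and minimality, they contain no chain of $N+1$ edges, so there are at most $dN$ of them. Every maximal unbranched path ends in one of these edges or at a sink. Contracting these paths gives a skeleton with at most $c(\nu)$ edges that attains $T_0$. ∎

**Proof of Theorem 2:** By Theorem 1(ii), $\mathcal R_{c'}(\mathcal G_F)=\mathcal R(\mathcal G_F)$. If (1) has nonempty relative interior, its preimage in the weight space of $\mathcal G_F$ contains a nonempty open set, and hence a nowhere-zero point. Reconnecting the cut edges with the corresponding $t$ gives an element of $\Phi\cap\mathcal S(\mathcal G)$.

Conversely, let $T_0\in\Phi\cap\mathcal S(\mathcal G)$. By Theorem 1(i) and (F1), there are $F$ with $|F|\le c$ and an open ball $O\subseteq\mathbb R^{\mathcal E\setminus F}$ each of whose points extends to nowhere-zero weights attaining $T_0$. Let $\Sigma$ be the image of $O\times(\mathbb R\setminus\{0\})^{2|F|}$ under the transfer map of $\mathcal G_F$. It is contained in (1).

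A polynomial map attains its generic rank on every nonempty open set, so $\dim\Sigma=\dim\mathcal R(\mathcal G_F)$. By (F1), the points of $\Sigma$ in the closure of $\mathcal R(\mathcal G_F)\setminus\Sigma$ form a set of smaller dimension. Hence $\Sigma$ has a relative interior point. ∎

**Proof of Theorem 3:** By [8, Theorem 11], all realizations of a pattern with $n$ rows have rank $n$ if and only if it has a triangle of order $n$. The color change rule of [8] finds such a triangle in polynomial time. The realizations of $\bar A+\bar E$ are exactly the matrices $A-E$. If (i) fails, some realization therefore has a nonzero left null vector of $[A\ B]$ or of $[A-E\ \ B]$. Then $0$ or $1$ is an SSSFM.

Assume (i). Back substitution parameterizes the kernel of $[A-\lambda E\ \ B]$ by its $p$ non-pivot coordinates $\zeta$. Each substitution coefficient is the stated power of $\lambda$ times a ratio of real entries. These ratios vary independently. A sum of two nonzero real numbers can be any real number, which accounts for the parallel edges.

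Thus the value set of $\mathcal G(\lambda)$, or of $\mathcal G^0$ when $\lambda=0$, consists exactly of the matrices of the maps $\zeta\mapsto(Du,Cx)$. Here the realization is arbitrary and $D$ is any real nonsingular diagonal matrix. Since $D^{-1}\mathcal K=\mathcal K$, the factor $D$ does not affect membership in $\Phi_{\bar K}$, and we may take $D=I$.

The matrix $A-\lambda E+BKC$ is singular exactly when some nonzero kernel vector $(x,u)$ satisfies $u=KCx$. This is equivalent to $\det(T_u-KT_y)=0$. So $\lambda$ is an SSSFM exactly when the corresponding value set meets $\Phi_{\bar K}$. Now apply Theorem 2. ∎

**Proof of Theorem 4:** Check condition (i) of Theorem 3 and construct the networks. The numbers $c,c'$ are constants, so there are polynomially many sets $F$.

For each $F$, list the skeletons of $\mathcal G_F$ with at most $c'$ edges as follows, ignoring isolated nonterminal vertices. Choose the abstract graph and the positions of its vertices. We must then find internally disjoint paths with these ends, and record the total exponent of $\lambda$ on each path.

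As in [12], this is a dynamic program. Sweep the vertices in topological order. For each path, record its accumulated exponent and whether it has not started, has ended, or crosses the current cut on a specified edge. At each vertex, enforce the prescribed ends and disjointness. Exponents have absolute value at most $|\mathcal E|$, so there are $|\mathcal E|^{O(c')}$ states.

Membership in $\mathcal R_{c'}(\mathcal G_F)$ is now expressed by $c'$ existentially quantified weights and a disjunction over the listed skeletons. Use variables for the real and imaginary parts of $\lambda$ and $1/\lambda$. The statement that $F$ is a witness for some $\lambda\ne0$ becomes a first-order sentence with a bounded number of variables. Its length, degrees and coefficient bit sizes are polynomial in $n$, so (F3) applies. The network $\mathcal G^0$ is treated in the same way. ∎

**Proof of Corollary 1:** (i) There are polynomially many designs of size at most $\ell$. Discard zero columns of $\bar B$, zero rows of $\bar C$, and their links. At most $\ell$ devices and links remain, so there are at most $2^\ell$ failure sets. Apply Theorem 4 to each admissible one.

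(ii) For each of the two triangles, match the $s$ rows outside it with the $s$ columns outside it. For each matched pair, install a dedicated actuator on the row, a dedicated sensor on the column, and a link between them. This is the pairing construction of [1].

Given $\lambda$ and a realization, use only the $s$ links of the appropriate triangle. In $\det(A-\lambda E+BKC)$, the coefficient of the product of their gains is a nonzero multiple of the triangular minor. Thus $\lambda$ is not fixed. If $2s>n$, use instead one such loop at every state.

Taking $k+1$ copies with separate devices gives a feasible design of size at most $6s(k+1)$. With unit costs, an optimal design is no larger, and part (i) finds one. ∎

**Proof of Corollary 2:** Find a triangle by trying all choices of $s$ omitted rows and columns. Construct a network by back substitution, with the omitted columns as sources and the omitted rows as sinks. Its value set is the set of Schur complements of the triangle, and a realization has rank $n-s+\operatorname{rank}T$. Apply Theorem 2 and the algorithm above to $\Phi=\{T:\operatorname{rank}T\le j\}$ for $j=0,\dots,s$.

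For a digraph, the forces performed from a zero forcing set of size $s$ are the pivots of a triangle of order $n-s$. ∎

**Proof of Theorem 5:** A *program* in dimension $p$ starts from a basis $\mathbf e_1,\dots,\mathbf e_p$ of $\mathbb R^p$. It defines further vectors as linear combinations of earlier ones, and lists *checks*, which are linear combinations required to vanish. Every coefficient is independently of type $0$, $\times$ or $\otimes$. We first reduce solvability of a program to the existence of an SSSFM.

Represent the basis by states $x_1,x_3,\dots,x_{p+1}$ and the later vectors by $x_{p+2},\dots,x_n$. The state $x_2$ is auxiliary. Take

$$\dot x_{i-1}=\times x_i+f_i\quad(2\le i\le n),\qquad \dot x_n=\times u_p.$$

Here $f_2=0$ and $f_{j+2}=\times u_j$ for $1\le j<p$. Each later $f_i$ is the combination of earlier states prescribed by the program. Actuators $1,\dots,p-1$ receive a dedicated measurement of every state. Actuator $p$ receives one sensor for $x_2$ and one sensor for each check.

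For every $\lambda$, the kernel of $[A-\lambda I\ \ B]$ is parameterized by $(x_1,u_1,\dots,u_{p-1})$. Since $B$ has full column rank, the state determines the kernel vector. Over $\mathbb C$, the first $p-1$ rows of $T_u-KT_y$ can therefore be chosen arbitrarily. Allowing complex $K$ does not affect whether the determinant vanishes identically.

Hence $\lambda$ is fixed if and only if $u_p$ and all sensors of actuator $p$ vanish on the kernel. The sensor for $x_2$ forces $\lambda=0$. At $\lambda=0$, the input $u_p$ vanishes, and the states, viewed as linear forms on the kernel, execute the program. So there is an SSSFM if and only if the program is solvable.

For $p=2$, we reduce from satisfiability of formulas whose clauses are each all positive or all negative. This problem is NP-complete [18]. For each variable, define

$$q_i=\otimes\mathbf e_1+\otimes\mathbf e_2,\qquad q_i^+=\otimes q_i,\qquad q_i^-=\otimes q_i,$$

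with checks $\times q_i^++\otimes\mathbf e_1=0$ and $\times q_i^-+\otimes\mathbf e_2=0$. Either of $q_i^\pm$ can be nonzero, but not both. A positive clause gives the check $\times\mathbf e_1+\sum\otimes q_i^+=0$, summed over its variables. A negative clause gives $\times\mathbf e_2+\sum\otimes q_i^-=0$. The program is solvable exactly when the formula is satisfiable.

For $p=3$, we use the theorem that real representability of a rank-three matroid, given by its bases, is complete for the existential theory of the reals [13]. Deleting loops and parallel copies, we may assume that the matroid is simple. For each element, define $q_i=\otimes\mathbf e_1+\otimes\mathbf e_2+\otimes\mathbf e_3$. For each basis $\{i,j,l\}$ and each $s\in\{1,2,3\}$, impose

$$\otimes q_i+\otimes q_j+\otimes q_l+\times\mathbf e_s=0.$$

For each dependent triple, impose $\times q_i+\otimes q_j+\otimes q_l=0$. The program is solvable exactly when the matroid is representable over $\mathbb R$.

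For membership in $\forall\mathbb R$, first check the triangles. When $p=3$, the polynomial $\det(T_u-KT_y)$ in $K$ has polynomially many coefficients, each a $3\times3$ minor of $T$ up to sign. Their vanishing, together with the back-substitution equations and the nonzero constraints, is an existential sentence of polynomial size that expresses the existence of an SSSFM. ∎
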